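\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\ghat}{\hat{\mathbf{g}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of the Bound-Optimal Policy for Adaptive Distributed SGD in the Presence of Stragglers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a master who runs stochastic gradient descent (SGD) on $n$ workers and uses only the first $k$ responses in each iteration. Kas Hanna, Bitar, Parag, Dasari, and El Rouayheb found the times at which $k$ should be increased in order to minimize a bound on the error. Their derivation uses renewal theory to obtain the bound, and then compares its rates of decrease stage by stage. We give a simpler proof. If iterations are counted by how many of them use more than $i$ workers, then the elapsed time is a linear function of the counts and the bound is a sum of exponentials, one per count. The theorem then follows from $e^x\ge 1+x$. The same argument shows that the policy is the unique optimum among all policies, for every deadline, and it gives the switching times in closed form.
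\end{abstract}

\section{Introduction}
A master wishes to minimize a loss function $F(\bw)$, with minimum value $F^\star$, over a data set that is split among $n\ge2$ workers. Worker $i$ holds a block $S_i$ of $s$ data vectors and returns their average gradient $\nabla F(S_i,\bw)$. To avoid being delayed by stragglers, the master may run \emph{fastest-$k$ SGD},
\begin{equation}\label{eq:sgd}
\bw_{j+1}=\bw_j-\eta\,\ghat_j,\qquad
\ghat_j=\frac1k\sum_{i\in R_j}\nabla F(S_i,\bw_j),
\end{equation}
where $\eta$ is a fixed step size and $R_j$ consists of the first $k$ workers to respond in iteration $j$.

A small $k$ makes iterations short, and a large $k$ makes the error floor low. It is therefore natural to raise $k$ as the algorithm runs. The main theorem of Kas Hanna \emph{et al.}~\cite{KH20} specifies when to do so if the goal is to minimize an error bound at every instant of wall-clock time. This paper gives a new proof of that theorem.

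\subsection{Related work}
\subsubsection{Distributed SGD}
Fastest-$k$ SGD with constant $k$ is studied in~\cite{Chen,Dutta18}, and a different rule for varying $k$ is proposed in~\cite{Dutta20}. The closest works to ours are~\cite{KH20} and its full version~\cite{KH22}, which contains the proof. There, renewal theory converts a bound in the number of iterations into a bound in time. The bound is then differentiated for $k$ and for $k+1$ workers, and the switching time is found by solving for the first instant at which the second rate of decrease overtakes the first.

Egger \emph{et al.}~\cite{Egger} follow the same steps in a model with variable computation loads. They also calculate the value of the bound at a switch and find that it does not depend on the earlier stages. That fact reappears below as~\eqref{eq:level}. We know of no other proof of the theorem.

\subsubsection{Single-node SGD}
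The one-step error estimate that underlies the bound is standard~\cite{Bottou}. Batch size schedules have been optimized in other models, by continuous-time control in~\cite{Perko} and through scaling laws in~\cite{Wang}. Van Dessel and Glineur~\cite{VG} treat the choice of oracle accuracy as a separable allocation problem with one variable per iteration. We also arrive at a separable problem, but with one variable per worker. Its solution is the classical reverse water-filling of rate-distortion theory~\cite[Sec.~10.3.3]{CT}, which we verify directly.

\subsection{Our contributions}
Our contribution is a change of variables. Let $N_i$ be the number of iterations in which the master waits for more than $i$ workers. We show that, when $k$ only increases,
\[
\text{time}=\sum_i\delta_iN_i,\qquad
\text{bound}=\text{const}+\sum_i b_i(1-\eta c)^{N_i},
\]
where $c$ is the strong convexity parameter, $\delta_i$ is the mean extra wait for response $i+1$, and $b_i$ is the drop in the error floor that this response buys. Each variable appears in only one term of each sum, so a single tangent-line inequality settles all the switches at once.

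A comparison of rates is local. To deduce optimality at a later deadline from it, one must also rule out the non-adjacent values of $k$ and show that a slower decrease now cannot pay off later. Our argument needs neither step, because it compares the final values of two policies directly. We also replace the renewal theory behind the bound by Chebyshev's inequality for a sum with a fixed number of terms. No result of~\cite{KH20,KH22,Egger} is used.

\section{Preliminaries}
The response times are \emph{iid} over workers and iterations, and ties are broken uniformly at random. An iteration of fastest-$k$ SGD lasts as long as the $k$th smallest of $n$ response times. Let $\mu_k$ and $\sigma_k^2$ be the mean and variance of this duration. We take the response time to be nonconstant with finite mean, so that $0<\mu_1<\dots<\mu_n<\infty$.

We make the usual assumptions~\cite{Bottou,Dutta18}. The function $F$ is $c$-strongly convex and $\nabla F$ is $L$-Lipschitz. Given the past, $\ghat_j$ has mean $\nabla F(\bw_j)$ and variance at most $(\sigma^2+M\|\nabla F(\bw_j)\|^2)/(ks)$, with $\sigma>0$ and $M\ge0$. The step size satisfies $0<\eta c<1$ and $\eta L(1+M/(ks))\le1$ for the values of $k$ in use. Write
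\[
q=1-\eta c,\quad \alpha=-\ln q,\quad
a_k=\frac{\eta L\sigma^2}{2cks}\quad(1\le k\le n).
\]
Thus $a_1>\dots>a_n$ are the error floors. We also set $a_0=F(\bw_0)-F^\star$ and $\mu_0=0$.

\begin{proposition}[Error after one iteration~\cite{Bottou,Dutta18}]\label{prop:step}
An iteration of~\eqref{eq:sgd} with $k$ workers satisfies
\[
\E[F(\bw_{j+1})-F^\star]-a_k\le q\,\big(\E[F(\bw_j)-F^\star]-a_k\big).
\]
\end{proposition}

\section{Theoretical Analysis}
This section contains the statements, and Section~\ref{sec:proofs} contains their proofs. We begin with the bound to be optimized. The next lemma is \cite[Lemma~1]{KH20}, with an explicit range of $t$ and a slightly smaller failure probability, for an initial error that is not below the floor. It explains the definition that follows it and plays no other role in the proof of Theorem~\ref{thm}.

\begin{lemma}[Error at a given time]\label{lem:time}
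Fix $k$ with $a_0\ge a_k$, and let $0<\epsilon<1$ and $t\ge4\mu_k/\epsilon$. Let $J(t)$ be the number of iterations finished by time $t$. With probability at least $1-2\sigma_k^2/(\epsilon^2t\mu_k)$,
\[
\E[F(\bw_{J(t)})-F^\star\mid J(t)]\le a_k+q^{(1-\epsilon)t/\mu_k}(a_0-a_k).
\]
\end{lemma}

As in~\cite{KH20,KH22}, the objective is this bound with $\epsilon$ omitted, restarted at every switch. Precisely, a \emph{policy} divides $[0,\infty)$ into stages $[u,u')$, finitely many in any bounded interval, and assigns a value $k\in\{1,\dots,n\}$ to each stage. Its \emph{bound} $E(t)$ is defined by $E(0)=a_0$ and
\begin{equation}\label{eq:bound}
E(t)-a_k=q^{(t-u)/\mu_k}\big(E(u)-a_k\big),\qquad u\le t\le u'.
\end{equation}
Accordingly, we count a time $\tau$ spent with $k$ workers as $\tau/\mu_k$ iterations, whether or not this is an integer. A policy is \emph{bound-optimal} if, at every $t\ge0$, no policy has a smaller bound. This is a statement about the bound and not about the true error of SGD.

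\begin{theorem}[Bound-optimal policy {\cite[Theorem~1]{KH20}}]\label{thm}
Let $t_0=0$ and, for $k=1,\dots,n-1$, let
\begin{align}
t_k={}&t_{k-1}+\frac{\mu_k}{-\ln(1-\eta c)}\Big[\ln(\mu_{k+1}-\mu_k)-\ln(\eta L\sigma^2\mu_k)\nonumber\\
&+\ln\big(2ck(k+1)sE_{k-1}-\eta L(k+1)\sigma^2\big)\Big],\label{eq:tk}
\end{align}
where $E_{k-1}$ is the value that the bound has reached at time $t_{k-1}$. Whenever~\eqref{eq:tk} defines a schedule, that is, real numbers $t_0\le t_1\le\dots\le t_{n-1}$, the policy that uses $k$ workers on $[t_{k-1},t_k)$, with $t_n=\infty$, is the unique bound-optimal policy.
\end{theorem}

In~\cite{KH20}, $E_{k-1}$ is written as $F(\bw_{t_{k-1}})-F^\star$. Remark~\ref{rem} covers the case in which an observed error is substituted for it. The requirement that the times be in order is implicit in~\cite{KH20}, since otherwise they do not describe a policy.

For $i=0,\dots,n-1$, define
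\[
b_i=a_i-a_{i+1},\qquad \delta_i=\mu_{i+1}-\mu_i,\qquad r_i=b_i/\delta_i .
\]
The proof shows that~\eqref{eq:tk} defines a schedule exactly when
\begin{equation}\label{eq:order}
r_0\ge r_1\ge\dots\ge r_{n-1}>0,
\end{equation}
and that it then reduces to
\begin{equation}\label{eq:closed}
t_k-t_{k-1}=\frac{\mu_k}{\alpha}\ln\frac{r_{k-1}}{r_k}.
\end{equation}
In particular, only the length of the first stage depends on $F(\bw_0)$, $F^\star$, $L$, $\sigma$, or $s$.

\begin{example}[Exponential response times]
For rate $\nu$ we have $\delta_i=1/(\nu(n-i))$. Condition~\eqref{eq:order} holds whenever $a_0\ge\frac32a_1$, and for $2\le k\le n-1$,
\[
t_k-t_{k-1}=\frac{\mu_k}{\alpha}\ln\frac{(k+1)(n-k+1)}{(k-1)(n-k)}.
\]
\end{example}

\begin{example}[Times out of order]
Let $n=3$, and let a response take time $1$ with probability $0.1$ and time $2$ otherwise. Then $\delta_1=0.243$, $\delta_2=0.027$, and $r_1/r_2=1/3$. Hence~\eqref{eq:tk} gives $t_2<t_1$, however large the initial error is.
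\end{example}

When the times are out of order, some values of $k$ should be skipped. The same proof identifies them.

\begin{proposition}[The remaining cases]\label{prop:general}
If $a_0>a_n$, let $\bar a_i$ be the height at $\mu_i$ of the lower convex envelope of the points $(\mu_0,a_0),\dots,(\mu_n,a_n)$. Then~\eqref{eq:closed}, with $\bar r_i=(\bar a_i-\bar a_{i+1})/\delta_i$ in place of $r_i$, defines a bound-optimal policy. If $a_0\le a_n$, it is bound-optimal to use $k=n$ throughout.
\end{proposition}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:step} and Lemma~\ref{lem:time}}
We recall the standard argument for Proposition~\ref{prop:step}. By smoothness and the assumptions on $\ghat_j$ and $\eta$,
\[
\E[F(\bw_{j+1})\mid\bw_j]\le F(\bw_j)-\frac\eta2\|\nabla F(\bw_j)\|^2+\eta c\,a_k .
\]
Strong convexity gives $\|\nabla F\|^2\ge2c(F-F^\star)$. Substituting this and taking expectations proves the proposition.

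For the lemma, let $j=\lceil(1-\epsilon)t/\mu_k\rceil$. The total duration $T$ of the first $j$ iterations has mean $j\mu_k\le t-3\epsilon t/4$ and variance $j\sigma_k^2\le t\sigma_k^2/\mu_k$. By Chebyshev's inequality,
\[
\Pr[J(t)<j]=\Pr[T>t]\le\frac{16\,\sigma_k^2}{9\,\epsilon^2t\mu_k}.
\]
By symmetry, the identities of the fastest workers are independent of the durations of the iterations. So Proposition~\ref{prop:step} applies conditionally on $J(t)$, and it bounds the expected error by $a_k+q^{J(t)}(a_0-a_k)$. When $J(t)\ge j$, this is at most the stated bound. \qed

\subsection{Proof of Theorem~\ref{thm}}
\emph{Step 1: Separating the variables.}
For any policy, let $N_i\ge0$ be the number of iterations up to time $t$ that use more than $i$ workers, for $0\le i<n$. We claim that
\begin{equation}\label{eq:sep}
t=\sum_{i=0}^{n-1}\delta_iN_i,\qquad
E(t)\ge a_n+\sum_{i=0}^{n-1}b_iq^{N_i},
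\end{equation}
with equality if the policy never decreases $k$.

Both hold with equality at $t=0$. Now run $x$ more iterations with $k$ workers. This adds $x$ to $N_0,\dots,N_{k-1}$ and adds $x\mu_k=x(\delta_0+\dots+\delta_{k-1})$ to $t$, so the first relation persists. After subtracting $a_k$, the second relation reads
\[
E(t)-a_k\ \ge\ \underbrace{\sum_{i<k}b_iq^{N_i}}_{P}-\underbrace{\sum_{i\ge k}b_i(1-q^{N_i})}_{Q}.
\]
The $x$ iterations multiply the left side and $P$ by $q^x$, and they leave $Q\ge0$ unchanged. Since $q^x(P-Q)\ge q^xP-Q$, the inequality persists. If more than $k$ workers have never been used, then $Q=0$ and equality persists too.

\smallskip
\emph{Step 2: Reading the formula.}
Since $b_k=\eta L\sigma^2/(2ck(k+1)s)$, the bracket in~\eqref{eq:tk} is $\ln\frac{E_{k-1}-a_k}{\mu_kr_k}$. We check by induction that
\begin{equation}\label{eq:level}
E_{k-1}=a_k+\mu_kr_{k-1}.
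\end{equation}
For $k=1$ this is the definition of $r_0$. If it holds for $k$, then~\eqref{eq:tk} becomes~\eqref{eq:closed}, so~\eqref{eq:bound} gives $E_k=a_k+\mu_kr_k$. This equals $a_{k+1}+\mu_{k+1}r_k$ by the definition of $r_k$. Thus the policy of the theorem is~\eqref{eq:closed}, and its times are real and in order exactly when~\eqref{eq:order} holds.

\smallskip
\emph{Step 3: Comparing.}
Let $E^\star$ and $N_i^\star$ belong to the policy~\eqref{eq:closed}, and put $\rho_i=r_iq^{N_i^\star}$. Each complete stage $k<n$ multiplies $\rho_0,\dots,\rho_{k-1}$ by $r_k/r_{k-1}$. These numbers therefore start the stage at $r_{k-1}$ and fall together to $r_k$, where $\rho_k$ joins them. So at a time $t$ in any stage $k$, there is a level $\lambda$ such that $\rho_i=\lambda$ for $i<k$, while $\rho_i\le\lambda$ and $N_i^\star=0$ for $i\ge k$.

Take any policy, and let $x_i=N_i-N_i^\star$ at this time $t$. Then $x_i\ge0$ for $i\ge k$, so $\rho_ix_i\le\lambda x_i$ for every $i$. By~\eqref{eq:sep} and $q^x\ge1-\alpha x$,
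\begin{align*}
E(t)-E^\star(t)&\ge\sum_i\delta_i\rho_i\,(q^{x_i}-1)\ge-\alpha\sum_i\delta_i\rho_ix_i\\
&\ge-\alpha\lambda\sum_i\delta_ix_i=-\alpha\lambda\,(t-t)=0 .
\end{align*}
This proves optimality. The second inequality is strict unless all $x_i=0$, and the counts $N_i$, as functions of $t$, determine the policy. This proves uniqueness. \qed

\begin{remark}\label{rem}
Apart from rewriting the bracket, the proof uses only that the floors decrease and the mean durations increase. It therefore applies to the two choices $k$ and $k+1$ alone, with the clock restarted at $t_{k-1}$ and any value $E_{k-1}$ as the initial error. Hence~\eqref{eq:tk} is the bound-optimal time for the single switch from $k$ to $k+1$ whenever it gives $t_k\ge t_{k-1}$. This holds for an observed error $E_{k-1}=F(\bw_{t_{k-1}})-F^\star$ as well, and it needs no condition on the other stages.
\end{remark}

\subsection{Proof of Proposition~\ref{prop:general}}
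By~\eqref{eq:bound}, lowering the floors cannot raise the bound of any policy.

Suppose that $a_0>a_n$. The envelope has $\bar a_0=a_0$, $\bar a_n=a_n$, and $\bar a_k\le a_k$. It is convex and has its only minimum at $\mu_n$, so the $\bar r_i$ satisfy~\eqref{eq:order}. By Steps 1 and 3, the stated policy is bound-optimal for the floors $\bar a_k$. It spends positive time only at $k=n$ and at those $k$ with $\bar r_{k-1}>\bar r_k$. These are vertices of the envelope, where $\bar a_k=a_k$. Restoring the true floors thus leaves its bound unchanged and lowers no other bound.

Suppose that $a_0\le a_n$. Lowering every floor to $a_n$ and using $N_0\ge t/\mu_n$ gives
\[
E(t)\ge a_n-(a_n-a_0)q^{N_0}\ge a_n-(a_n-a_0)q^{t/\mu_n}.
\]
The right side is the bound of the constant policy $k=n$. \qed

\begin{thebibliography}{11}
\bibitem{KH20} S.~Kas Hanna, R.~Bitar, P.~Parag, V.~Dasari, and S.~El Rouayheb, ``Adaptive distributed stochastic gradient descent for minimizing delay in the presence of stragglers,'' in \emph{Proc. IEEE ICASSP}, 2020, arXiv:2002.11005.
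\bibitem{Chen} J.~Chen, X.~Pan, R.~Monga, S.~Bengio, and R.~Jozefowicz, ``Revisiting distributed synchronous SGD,'' arXiv:1604.00981, 2016.
\bibitem{Dutta18} S.~Dutta, G.~Joshi, S.~Ghosh, P.~Dube, and P.~Nagpurkar, ``Slow and stale gradients can win the race: Error-runtime trade-offs in distributed SGD,'' in \emph{Proc. AISTATS}, 2018, arXiv:1803.01113.
\bibitem{Dutta20} S.~Dutta, J.~Wang, and G.~Joshi, ``Slow and stale gradients can win the race,'' arXiv:2003.10579, 2020.
\bibitem{KH22} S.~Kas Hanna, R.~Bitar, P.~Parag, V.~Dasari, and S.~El Rouayheb, ``Adaptive stochastic gradient descent for fast and communication-efficient distributed learning,'' arXiv:2208.03134, 2022.
\bibitem{Egger} M.~Egger, S.~Kas Hanna, and R.~Bitar, ``Fast and straggler-tolerant distributed SGD with reduced computation load,'' arXiv:2304.08589, 2023.
\bibitem{Bottou} L.~Bottou, F.~E. Curtis, and J.~Nocedal, ``Optimization methods for large-scale machine learning,'' \emph{SIAM Review}, vol.~60, no.~2, pp.~223--311, 2018.
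\bibitem{Perko} S.~Perko, ``Unlocking optimal batch size schedules using continuous-time control and perturbation theory,'' arXiv:2312.01898, 2023.
\bibitem{Wang} J.~Wang, B.~Li, Z.~Zhou, M.~Wang, Y.~Sun, J.~Zhang, X.~Cai, and L.~Wu, ``Fast catch-up, late switching: Optimal batch size scheduling via functional scaling laws,'' in \emph{Proc. ICLR}, 2026, arXiv:2602.14208.
\bibitem{VG} G.~Van Dessel and F.~Glineur, ``Optimal inexactness schedules for tunable oracle-based methods,'' \emph{Optimization Methods and Software}, vol.~39, no.~3, pp.~664--698, 2024.
\bibitem{CT} T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd~ed. Wiley, 2006.
\end{thebibliography}

\end{document}
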